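# Correcting Correlated Forecasts from Fresh Samples: Batch Size, Bias, and Elliptical Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts who see different features can build a joint predictor by taking turns to regress the current residual on their own features, each time on $N$ fresh examples. For $m$ Gaussian features this is known to converge in mean square once $N>m+1$, however strong the correlation. We determine how far that guarantee extends. Let the features be linear mixtures of a fixed source in dimension $m\ge3$, with exponential tails and a small-ball bound, and bound the number of fits per sweep. The worst-case critical batch size stays bounded as correlation grows if and only if the source is elliptical up to sign. Otherwise it is $\Theta(\kappa^{1/(2k-2)})$, where $\kappa$ is the feature condition number and $2k$ is the first even order at which the whitened moments depend on direction. For each such source and every large $N$, some noiseless two-expert problem has risk that grows exponentially almost surely. Divergence in expectation occurs for every partition with unequal block sizes, at all constant learning rates, and a ridge penalty $\lambda$ only replaces $N$ by $N+\lambda$ in this obstruction. For iid centered sub-Gaussian sources with bounded density and non-Gaussian kurtosis, the critical size is $\Theta(m+\sqrt\kappa)$ uniformly in dimension. At bounded $\kappa$, with local fits bounded away from interpolation, their transition is asymptotically at $N/m=1$.

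## 1 Introduction

Suppose a clinic and a laboratory want to predict the same patient outcome without sharing their measurements. The clinic fits a model, the laboratory fits what that model misses, and the two keep alternating as new patients arrive. Each holder of features is an *expert*. If the outcome is linear in the combined features, exact corrections decrease the error at every step and eventually remove it. Fitted corrections need not do so.

Anonymous (2027) analyzed this procedure, building on the residual queries of Frongillo et al. (2025), and proved two guarantees for experts with equally many features. For iid symmetric features, a ridge penalty depending only on dimension ensures mean-square convergence. For Gaussian features with any nonsingular covariance, least squares converges in mean square exactly when $N>m+1$. The first result allows non-Gaussian data, and the second allows correlation. Overlapping measurements usually have both properties. We therefore ask: *for which feature distributions is the batch size needed for stable correction independent of correlation, and how large must it be for the others?*

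Backfitting on one shared sample converges because every fit decreases the same empirical loss (Buja et al., 1989). Networked aggregation also has finite-sample guarantees for shared data (Kearns et al., 2025; Bateni et al., 2026). Changing the batch at every fit, as stochastic boosting does (Friedman, 2002), removes the common loss. Sharp analyses of fresh-sample iterations have typically assumed Gaussian data (Chandrasekher et al., 2023). The bias of a single least-squares fit is studied in randomized linear algebra (Dereziński et al., 2021; Garg et al., 2024; Niu et al., 2026). In block Kaczmarz iteration, this bias moves the limit but leaves the mean iteration contractive (Goldshlager et al., 2025).

We show that when features are divided among experts, the bias can destroy contraction. Two experts who see almost the same direction estimate its coefficient with different biases, because they see different things besides it. Each then keeps undoing the other's fit, and the repeated exchange enlarges the error in a direction that neither sees well.

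1. **The critical batch size of every regular source.** Elliptical symmetry, up to sign, is necessary and sufficient for a threshold independent of correlation. For all other sources satisfying our tail and small-ball conditions, we find the exact exponent of the condition number (Theorem 1). The upper bound holds in mean square and the lower bound almost surely.

2. **An obstruction that survives tuning.** The expected risk can diverge for every partition with unequal block sizes, under all orders and constant learning rates. At large batch sizes, no fixed ridge penalty prevents this (Theorem 6). Using a separate estimate of each local second-moment matrix does prevent it (Proposition 7).

3. **Universality in high dimension.** For mixtures of iid sub-Gaussian sources with bounded density, $(1+\delta)m+O(\sqrt\kappa)$ examples per fit suffice. The leading constant is sharp, and the second term is necessary when the kurtosis is non-Gaussian (Theorem 8).

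## 2 Local regression on fresh residuals

The *source* $Z\in\mathbb R^m$ satisfies $\mathbb EZZ^\top=I$. The features are $X=AZ$ for an invertible matrix $A$, and the outcome is $Y=\theta^\top X$. A *sweep* is a list of at most $n$ nonempty proper subsets of $[m]$ that covers $[m]$, where $n\ge2$ is fixed. An *instance* consists of $A$ and a sweep. Its condition number is that of $AA^\top$.

At a node with set $J$, the expert receives $N$ fresh examples. It regresses the current residual on $X_J$ by zero-intercept least squares and adds the fit to the predictor. The sweep is repeated indefinitely.

**The update.** Write the residual as $b^\top Z$, so that its risk is $|b|^2$ and initially $b=A^\top\theta$. Let $V$ be the span of the rows of $A$ indexed by $J$, and let the columns of $U$ be an orthonormal basis of $V$. Put $P=UU^\top$ and $Q=I-P$. For the batch $z_1,\dots,z_N$, define
$$S=\sum_i z_iz_i^\top,\qquad H=U(U^\top SU+\lambda I)^{-1}U^\top,\qquad \Xi=HSQ .$$
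We take $\lambda=0$ except in Lemma 2 and Theorem 6. The node then replaces $b$ by $\Pi b$, where
$$\Pi=I-HS=Q-\Xi,\qquad \Xi=P\Xi Q. \tag{1}$$
An exact correction would apply $Q$, so $\Xi$ is the fitting error. Let $T$ be the ordered product of the matrices $\Pi$ over a sweep, and let $M_K=T_K\cdots T_1$ be the product over $K$ independent sweeps.

**Stability and explosion.** An instance is *stable* if $\mathbb E\|M_K\|^2$ decays geometrically. Its risk then tends to zero in expectation and almost surely.

When $\mathbb E\log^+\|T\|<\infty$, both $K^{-1}\log\|M_K\|$ and its expectation converge to a constant $\gamma$, the former almost surely (Furstenberg & Kesten, 1960). An instance is *explosive* if $\gamma>0$. For Lebesgue-almost every $\theta$, its risk then grows exponentially almost surely. Indeed, a uniform point $b$ in a ball satisfies $|M_Kb|\le K^{-2}\|M_K\|$ with probability $O(K^{-2})$, so Borel–Cantelli and Fubini apply.

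The *critical batch size* $N^*(\kappa)$ is the least $N_0\ge m$ such that every instance of condition number at most $\kappa$ is stable for all $N\ge N_0$.

**Regular sources and their order.** A source is *regular* if, for some $L\ge1$,
$$\Pr(|u^\top Z|\le t)\le Lt,\qquad \mathbb Ee^{|u^\top Z|/L}\le2\qquad(|u|=1,\ t>0). \tag{2}$$
After whitening, every log-concave density and every finite mixture of nondegenerate Gaussians is regular.

The *order* $k\ge2$ is the least integer for which $u\mapsto\mathbb E(u^\top Z)^{2k}$ is nonconstant on the unit sphere. If there is none, set $k=\infty$. Under (2), moments determine the law. Thus $k=\infty$ exactly when $Z$ times an independent random sign is rotation invariant, and we then call the source *elliptical up to sign*. For $k<\infty$, define
$$B_V=\mathbb E\big[\,|PZ|^{2k-2}\,(PZ)(QZ)^\top\big]. \tag{3}$$

An *independent source* has iid centered, unit-variance, sub-Gaussian coordinates with bounded density. It satisfies (2) with $L$ independent of $m$, since the density of $u^\top Z$ is at most $\sqrt2$ times the coordinate density bound (Rudelson & Vershynin, 2015). Put $\chi=\mathbb EZ_1^4-3$. For symmetric $M$,
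$$\mathbb E[(a^\top Z)(w^\top Z)Z^\top MZ]=a^\top w\,\operatorname{tr}M+2a^\top Mw+\chi\,a^\top\operatorname{diag}(M)w. \tag{4}$$
If $\chi\ne0$, then $k=2$ and $B_V=\chi P\operatorname{diag}(P)Q$.

**A three-expert calculation.** Let $Z$ have three independent uniform coordinates, so $\chi=-6/5$. Take
$$v=(1,1,1)/\sqrt3,\qquad u_1,u_2,u_3\ \text{the cyclic shifts of}\ (2,-1,-1)/\sqrt6. \tag{5}$$
Expert $i$ sees $X_i=(u_i\cos\varepsilon+v\sin\varepsilon)^\top Z$. By symmetry, the fitted slope of one feature on another has the same expectation $\bar\rho$ for every pair. Regress $\sum_jX_j=3\sin\varepsilon\;v^\top Z$ on $X_1$. For $\varepsilon=O(1/N)$, Lemma 2 below gives
$$1+2\bar\rho=3\varepsilon\Big(\varepsilon+\frac{\sqrt2}{5N}\Big)+O(N^{-5/2}).$$
At $\varepsilon=-1/(10N)$ and large $N$, we obtain $\bar\rho<-1/2$. Three random variables cannot have a common correlation below $-1/2$. On average, these experts perform coordinate descent on an indefinite quadratic.

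**Notation.** We write $O_*(x)$ for a random quantity whose Euclidean or operator norm has $L^q$ norm at most $C_qx$ for each fixed $q$, once $N$ is large enough for that $q$. Such bounds multiply by Hölder's inequality, and each proof needs only finitely many $q$. In Sections 3 and 4, constants depend only on $n$ and the law of $Z$.

## 3 When correlation forces larger batches

**Theorem 1 (Critical batch size of a regular source).** *Let $Z$ be regular of order $k$, with $m\ge3$.*

*(a) If $k=\infty$, then $\sup_\kappa N^*(\kappa)<\infty$.*

*(b) If $k<\infty$, then for all $\kappa\ge1$,*
$$c\,\kappa^{1/(2k-2)}\le N^*(\kappa)\le C\,\kappa^{1/(2k-2)}.$$
*Moreover, for every $N\ge C$, some two-expert instance of condition number at most $CN^{2k-2}$ is explosive.*

Direction-dependent fourth moments give the rate $\sqrt\kappa$. Every finite order occurs: take iid symmetric coordinates whose moments first differ from Gaussian moments at order $2k$.

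### 3.1 The bias that a sweep can tolerate

**Lemma 2 (Bias of one fit).** *Let $Z$ be regular, and put $\nu=N+\lambda$ and $\omega=N^{-1/2}$. Uniformly over $V$ and $\lambda\ge0$,*
$$S/N=I+O_*(\omega),\qquad \nu H=P+O_*(\omega),\qquad \Xi=O_*(\omega). \tag{6}$$
*For large $N$, if $k=\infty$ then $\mathbb E\Xi=0$. Otherwise, with $\alpha=(-\nu)^{1-k}$,*
$$\mathbb E\Xi=\frac N\nu\,\alpha\,\big(B_V+O(\omega)\big). \tag{7}$$

Appendix B proves this by replacing the examples, one at a time, with randomly rotated copies.

We control a sweep through the transposed update $\Pi^\top y=Qy-\Xi^\top Py$. Its error is proportional to $Py$, the component being removed.

**Lemma 3 (Sweep contraction).** *Consider an instance of condition number at most $\kappa$, with independent node updates $\Pi$. Suppose $s\ge0$ and $0<a\le1$ are such that, at every node and for every $y$,*
$$\mathbb E|\Pi^\top y|^2\le(1+s)|y|^2-a|Py|^2,\qquad \mathbb E|\Pi^\top y-y|^2\le4|Py|^2.$$
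*Then $\mathbb E|T^\top y|^2\le\big[(1+s)^n-a/(4n^2\kappa)\big]|y|^2$. In particular, the update (1) is stable if every node satisfies*
$$\mathbb E|\Xi^\top y|^2\le(1-2a)|y|^2\ \ (y\in V),\qquad \|\mathbb E\Xi\|\le\frac{a}{4n^{3/2}\sqrt\kappa}. \tag{8}$$

*Proof.* Number the nodes in reverse order. If $A_J$ consists of the rows indexed by $J$, then $|Py|^2\ge|A_Jy|^2/\|A\|^2$. Coverage therefore gives $\sum_i|P_iy|^2\ge|y|^2/\kappa$.

Let $y_0=y,y_1,\dots$ be any random vectors, and put $r_i=\|P_iy_{i-1}\|_{L^2}$. Suppose $\|y_i-y_{i-1}\|_{L^2}\le hr_i$ with $h\ge1$. The triangle inequality gives $|P_iy|\le h\sum_{j\le i}r_j$, so
$$\sum_ir_i^2\ge\frac{|y|^2}{h^2n^2\kappa}. \tag{9}$$
Take $y_i=\Pi_i^\top y_{i-1}$ and $h=2$. Iterating the first hypothesis gives $\mathbb E|T^\top y|^2\le(1+s)^n|y|^2-a\sum_ir_i^2$, which proves the first claim.

Under (8), let $\beta$ be the stated bound on $\|\mathbb E\Xi\|$. Then
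$$\mathbb E|\Pi^\top y|^2\le|y|^2-2a|Py|^2+2\beta|y||Py|\le(1+\beta^2/a)|y|^2-a|Py|^2.$$
Also $|\Pi^\top y-y|^2=|Py|^2+|\Xi^\top Py|^2$, so the second hypothesis holds. With $s=\beta^2/a$ we have $(1+s)^n\le1+a/(8n^2\kappa)$, and the sweep factor is less than one. Iterating and summing over a basis gives geometric decay of $\mathbb E\|M_K\|_F^2$. □

### 3.2 Non-elliptical sources make experts disagree

Bias alone need not cause instability. If all experts acted on average as though the covariance were the same slightly wrong matrix, their mean updates would still decrease a common quadratic. The next lemma rules out this agreement.

**Lemma 4 (Incompatible biases).** *Let $k<\infty$, and let $d\ne d'$ lie in $\{1,\dots,m-1\}$. There are orthonormal $u,v$ and subspaces $V,V'\subseteq v^\perp$ of dimensions $d,d'$, both containing $u$, such that*
$$D:=u^\top(B_V-B_{V'})v\ne0.$$

*Proof.* Suppose otherwise. Fix a unit vector $v$ and put $W=v^\perp$. For $u\in W$, the number $f(u)=u^\top B_Vv$ is then the same for all $V\subseteq W$ that contain $u$ and have dimension $d$ or $d'$. Since $\max(d,d')\ge2$, any two vectors of $W$ lie in one such subspace. Hence $f$ is linear, and some $g\in W$ satisfies
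$$B_Vv=P_Vg\qquad\text{for all }V\subseteq W\text{ of dimension }d\text{ or }d'. \tag{10}$$

Let $V$ be a uniformly random $d$-dimensional subspace of $W$. For $w\in W$, rotation invariance and the moments of the beta distribution give
$$\mathbb E_V\big[|P_Vw|^{2k-2}P_Vw\big]=\prod_{j=0}^{k-1}\frac{d+2j}{m-1+2j}\;|w|^{2k-2}w,\qquad \mathbb E_VP_Vw=\frac d{m-1}w.$$
Averaging (10) therefore yields
$$g=\prod_{j=1}^{k-1}\frac{d+2j}{m-1+2j}\;B_Wv.$$
The same identity holds with $d'$. Since $k\ge2$, the product is strictly increasing in $d$, which forces $g=0$. As $v$ was arbitrary, $B_V=0$ for every $d$-dimensional $V$.

When a unit vector $u\in V$ is rotated toward a unit vector $v\perp V$, the derivative of $\mathbb E|P_VZ|^{2k}$ is $2k\,u^\top B_Vv$. So this function is constant on the Grassmannian. It is a fixed multiple of the average of $p(u)=\mathbb E(u^\top Z)^{2k}$ over the unit sphere of $V$. Averaging over subspaces of a hyperplane shows that $p$ has the same average on every great hypersphere. By Funk's theorem, an even continuous function with this property is constant (Groemer, 1996). This contradicts the definition of $k$. □

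### 3.3 An almost-sure boundary for two experts

Apply Lemma 4 with $V=v^\perp$ and $V'=\operatorname{span}(u)$, which requires $m\ge3$. Expert 1 sees the coordinates of $Z$ in an orthonormal basis of $v^\perp$ containing $u$. Expert 2 sees the single feature $w^\top Z$, where $w=u+\varepsilon v$.

The matrix $AA^\top$ is the identity apart from a $2\times2$ block with trace $2+\varepsilon^2$ and determinant $\varepsilon^2$. For $0<|\varepsilon|\le1$, its condition number is at most $9/\varepsilon^2$.

**Proposition 5 (Growth rate near collinearity).** *Let $\gamma_t$ be the exponent of this instance at $\varepsilon=t\alpha D$. For large $N$,*
$$\int_{-2}^2\big|\gamma_t-(\alpha D)^2\,t(1-t)\big|\,dt\le C\alpha^2\omega .$$

*Proof.* The first update has rank one: $\Pi_1=yv^\top$ with $y=v-\Xi_1v$. Thus $M_K=T_K\tau_{K-1}\cdots\tau_1$, where the $\tau_j=v^\top T_jv$ are iid, and $\gamma_t=\mathbb E\log|\tau|$. With $S$ the Gram matrix of the second batch,
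$$\tau=1-\varepsilon\xi,\qquad \xi=\frac{w^\top Sy}{w^\top Sw}=\frac{\varepsilon-u^\top\Xi_1v+w^\top\Xi_2v-w^\top\Xi_2\Xi_1v}{1+\varepsilon^2}.$$
The two batches are independent, $B_{\operatorname{span}(w)}=B_{V'}+O(|\varepsilon|)$, and $|\alpha|\le\omega$. Lemma 2 therefore gives $\xi=O_*(\omega)$ and $\mathbb E\xi=\varepsilon-\alpha D+O(|\alpha|\omega)$. Consequently
$$-\varepsilon\,\mathbb E\xi=(\alpha D)^2t(1-t)+O(\alpha^2\omega). \tag{11}$$

To pass to the logarithm, use
$$\big|\log|1-x|+x\big|\le4x^2+\mathbf 1_{\{|x|>1/2\}}\log^-|1-x|$$
at $x=\varepsilon\xi$. Here $\mathbb Ex^2=O(\alpha^2\omega^2)$ and $\Pr(|x|>1/2)=O(\alpha^4\omega^4)$. By Cauchy–Schwarz, it remains to show
$$\int_{-2}^2\mathbb E(\log^-|\tau|)^2\,dt\le C. \tag{12}$$

Use the same source samples for all $t$. Then $\tau=f(t)/r(t)$, where $f=w^\top S(w-\varepsilon y)$ and $r=w^\top Sw$, and $f(0)=r(0)=u^\top Su$. The ratio $r(t)/r(0)$ is at most $2\|S\|/u^\top Su$, which is $O_*(1)$ by (6).

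The polynomial $f$ has degree at most two, so $f(t)/f(0)=(1+t\zeta_1)(1+t\zeta_2)$ for complex $\zeta_1,\zeta_2$. If $|\zeta|\le1/4$, then $|1+t\zeta|\ge1/2$. Otherwise $|1+t\zeta|\ge|t+\operatorname{Re}\zeta^{-1}|/4$. Hence $\int_{-2}^2(\log^-|1+t\zeta|)^2dt$ is bounded uniformly in $\zeta$. This proves (12). □

Exact corrections have exponent $-\log(1+\varepsilon^2)$ on this instance. Near $t=1/2$, the learned exponent is about $+\varepsilon^2$. The error grows about as fast as exact corrections would shrink it.

*Proof of Theorem 1.* By (6), the first condition in (8) holds with $a=1/4$ for all large $N$. The second holds for every $\kappa$ when $k=\infty$. When $k<\infty$, it holds once $N^{k-1}\ge C\sqrt\kappa$, by (7). This proves both upper bounds.

For $k<\infty$ and large $N$, Proposition 5 supplies $t\in[1/4,3/4]$ with $\gamma_t>0$. That instance has condition number at most $144N^{2k-2}/D^2$. Taking the largest $N$ for which this is at most $\kappa$ gives the lower bound for large $\kappa$. For bounded $\kappa$, use $N^*\ge m$. □

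**Two features are exceptional.** Suppose $m=2$ and two experts alternate. The sweep multiplier is the product of two independent simple-regression slopes. Its expected logarithm is $\mathbb E\log\cos^2\phi$, where $\phi$ is the angle between the two feature columns of one batch. This is negative for every regular source and every $N\ge2$, so explosion is impossible.

## 4 Learning rates, penalties, and a stable alternative

Boosting is commonly stabilized by shrinking each correction, and Anonymous (2027) stabilizes iid features with a ridge penalty. We now allow both. Expert $i$ minimizes its summed squared error plus $\lambda$ times its squared coefficient norm, and adds $s_i>0$ times the fit. When its own features are orthonormal in population, its update is $I-s_iHS$.

**Theorem 6 (Divergence at every learning rate).** *Let $Z$ be regular of order $k<\infty$, with $m\ge3$, and partition $[m]$ into at least two blocks. Assume that two blocks have different sizes, or that $Z$ is an independent source with $\chi\neq0$. For every $N\ge C$ and $\lambda\ge0$, there is a matrix $A$ such that:*

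- *the condition number is at most $C(N+\lambda)^{2k-2}$, and each expert's features are orthonormal;*
- *for every order of the blocks and all $s_i>0$, the matrix $\mathbb ET$ has a real eigenvalue greater than one.*

*The expected risk therefore grows exponentially for all $\theta$ outside a hyperplane.*

*Proof.* We first find a unit vector $v$, subspaces $V_i$ of the block dimensions that together span $v^\perp$, and vectors $u_i\in V_i$ such that
$$|u_1|=1,\qquad \sum_iu_i=0,\qquad D:=\sum_iu_i^\top B_{V_i}v\ne0. \tag{13}$$

If two blocks have sizes $d\ne d'$, label them 1 and 2 and apply Lemma 4. Since $d+d'\le m$, a small perturbation inside $v^\perp$ makes $V_1\cap V_2=\operatorname{span}(u)$ and keeps $D\ne0$. Set $u_1=u$, $u_2=-u$, and all other $u_i=0$. Let the other subspaces fill a complement of $V_1+V_2$ in $v^\perp$.

For an independent source, work in the first three coordinates and complete the subspaces with the remaining coordinate axes. If all blocks are singletons, (5) gives $D=\chi/\sqrt2$. Otherwise take
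$$u=(1,2,2)/3,\qquad v=(2,1,-2)/3. \tag{14}$$
Give one block the plane orthogonal to $v$, and give another the line through $u$. With $u_1=-u_2=u$, we get $D=\chi\sum_j u(j)v(j)\big(1-v(j)^2-u(j)^2\big)=4\chi/27$, where $j$ indexes coordinates.

Now concatenate orthonormal bases of the $V_i$ into a square matrix $F_0$ with first column $u_1$. It has rank $m-1$ and left null vector $v$. Its right null vector $\eta$ lists the coordinates of the $u_i$, and $\eta_1=1$. The adjugate is $c_0\eta v^\top$ with $c_0\ne0$, so
$$\det(F_0+E)=c_0\,v^\top E\eta+O(\|E\|^2). \tag{15}$$
Replace the first column by $u_1\cos\varepsilon+v\sin\varepsilon$, where $\varepsilon=-\alpha D/2$. Call the result $F$, with blocks $U_i$, and set $A=F^\top$. Then $\det F=c_0\varepsilon+O(\varepsilon^2)$ and $\|F\|\le C$. The condition number is thus at most $C/\varepsilon^2$, as required.

By (6), $G_i:=U_i^\top\mathbb E[HS]U_i=(N/\nu)(I+O(\omega))$, which has positive determinant. By (7), at node $i$,
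$$\mathbb E[HS]=U_iG_iW_i^\top,\qquad W_i=U_i+\alpha B_{V_i}^\top U_i+O(|\alpha|\omega).$$
Concatenate the $W_i$ into $W$. Equation (15) gives $\det W=c_0(\varepsilon+\alpha D)+O(|\alpha|\omega)$. For large $N$,
$$\det F\,\det W=-\tfrac14c_0^2\alpha^2D^2+O(\alpha^2\omega)<0.$$

In a mean sweep started at $b$, node $i$ subtracts $U_ia_i$, where
$$a_i=s_iG_iW_i^\top\Big(b-\sum_{j\text{ before }i}U_ja_j\Big).$$
In sweep order, this system for the $a_i$ has a block unit triangular matrix $\Lambda$. Hence
$$I-\mathbb ET=F\Lambda^{-1}\operatorname{diag}(s_iG_i)W^\top,$$
which has negative determinant. The monic polynomial $\det(xI-\mathbb ET)$ is negative at $x=1$, so it has a larger real root. Finally, $\mathbb EM_K=(\mathbb ET)^K$, and Jensen's inequality gives the claim about risk. □

The bias arises because one batch supplies both the matrix being inverted and the residual cross-moment. Separating the two removes the obstruction. The resulting rule is preconditioned block stochastic gradient descent (Xu & Yin, 2015), and its batch condition is of the kind familiar from minibatch least squares (Jain et al., 2018).

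**Proposition 7 (A batch size independent of correlation).** *Assume only that $R=\|\mathbb E[|Z|^2ZZ^\top]\|$ is finite. Let each expert hold a fixed matrix $\widehat\Sigma_J$ with $\frac34A_JA_J^\top\preceq\widehat\Sigma_J\preceq2A_JA_J^\top$, and use it in place of the batch second-moment matrix of $X_J$. If $N\ge4R$, every instance is stable, and $\mathbb E\|M_K\|_F^2\le m\big(1-1/(24n^2\kappa)\big)^K$.*

*Proof.* The update is $\Pi=I-WS/N$, where $W=A_J^\top\widehat\Sigma_J^{-1}A_J$ satisfies $\frac12P\preceq W\preceq\frac43P$. Since $\mathbb E(S/N)^2\preceq(1+R/N)I$,
$$\mathbb E|\Pi^\top y-y|^2\le\tfrac54|Wy|^2\le\tfrac53y^\top Wy\le4|Py|^2.$$
It follows that $\mathbb E|\Pi^\top y|^2\le|y|^2-\frac13y^\top Wy$. Apply Lemma 3 with $s=0$ and $a=1/6$. □

An expert can estimate $\widehat\Sigma_J$ from its own unlabeled data. For an independent source, $R=m+2+\chi$.

## 5 Independent sources in high dimension

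The constants in Theorem 1 depend on dimension. For independent sources we can separate the effects of dimension and correlation. Fix $\delta\in(0,1)$. In this section, constants depend only on $\delta$, $n$, and the law of one coordinate.

**Theorem 8 (Universality and its limit).** *Let $Z$ be an independent source with $m\ge3$.*

*(a) If $N\ge(1+\delta)m+C\sqrt\kappa$, every instance of condition number at most $\kappa$ is stable.*

*(b) If $m\ge C$, every instance with $(1+\delta)\max_i|J_i|\le N\le(1-\delta)m$ and condition number at most $c\sqrt m/\log m$ is explosive.*

*(c) If $\chi\ne0$ and $N\ge Cm$, some two-expert instance of condition number at most $CN^2$ is explosive.*

*Consequently, when $\chi\ne0$,*
$$c\,(m+\sqrt\kappa)\le N^*(\kappa)\le(1+\delta)m+C\sqrt\kappa .$$

The proof uses a dimension-free version of Lemma 2, proved in Appendix C.

**Lemma 9 (One fit in high dimension).** *Let $d=\dim V$, and suppose $N\ge(1+\delta)d$, $m\le nN$, and $N\ge C$. Then $S/N$, $NH$, and $\Xi$ are $O_*(1)$, and $\|\mathbb E\Xi\|\le C/N$. For unit vectors $y\in V$ and $x$,*
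$$\|y^\top\Xi x\|_{L^2}+\Big\|\,|\Xi^\top y|^2-\frac{m-d}{N-d-1}\Big\|_{L^2}\le\frac C{\sqrt N}. \tag{16}$$
*If also $N\ge2m$ and $\chi\ne0$, then (6) and (7) hold with $\lambda=0$, $\alpha=-1/N$, and $\omega=\sqrt{m/N}$.*

*Proof of Theorem 8.* (a) We have $(m-d)/(N-d-1)\le m/(N-1)\le1-\delta/2$. Lemma 9 then verifies (8) with $a=\delta/8$.

(b) Coverage gives $m\le nN$, so Lemma 9 applies. At each node, $c_d=(m-d)/(N-d-1)$ lies in $[1+\delta,C]$. Fix a unit vector $y$ with $p=|Py|>0$. By (16),
$$|\Pi^\top y|^2=1+(c_d-1)p^2+\Delta,\qquad \|\Delta\|_{L^2}\le Cp/\sqrt N. \tag{17}$$

We need to control the logarithm when $|\Delta|>1/2$, an event of probability at most $Cp^2/N$. Remove one example $z$, and use the subscript $0$ for the remaining batch. Choose a unit $x\in V^\perp$ orthogonal to $\Pi_0^\top y$, which is possible because $m-d\ge2$. The rank-one identity (19) of Appendix A gives
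$$|\Pi^\top y|\ge|y^\top\Pi x|=\frac{|z^\top H_0y|\;|z^\top\Pi_0x|}{1+z^\top H_0z}.$$
Here $|H_0y|\ge p/\|S_0\|$ and $|\Pi_0x|\ge1$. The small-ball bound in (2), together with the moment bounds on $S_0$ and $H_0$, gives $\|\log^-|\Pi^\top y|\,\|_{L^2}\le C\log(N/p)$.

On $|\Delta|\le1/2$, dropping $\Delta$ from (17) changes the logarithm by at most $2|\Delta|$. On the complement, use Cauchy–Schwarz. Since $p\log(1/p)\le1$, we obtain
$$\mathbb E\log|\Pi^\top y|\ge c\,p^2-CN^{-1/2}\log N. \tag{18}$$
This also holds for $p=0$.

Follow the transposed sweep, normalizing the vector after every node. A step from a unit vector $y$ moves it by at most $2|\Pi^\top y-y|$, which has $L^2$ norm at most $C|Py|$. Thus (9) applies to the normalized vectors. Summing (18) gives
$$\mathbb E\log|T^\top y|\ge c/\kappa-CN^{-1/2}\log N$$
for every unit $y$. The right side is positive under the stated bound on $\kappa$. By independence, $\mathbb E\log\|M_K\|$ is at least $K$ times this quantity, so $\gamma>0$.

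(c) Use the vectors (14), padded with zeros, for which $D=4\chi/27$. The proof of Proposition 5 uses only (6), (7), the inequality $|\alpha|\le\omega$, and the boundedness and Lipschitz continuity of $B_V$ in $P$. By Lemma 9 and the formula $B_V=\chi P\operatorname{diag}(P)Q$, all of these hold uniformly in $m$. For $N\ge Cm$, the error $\omega$ is small, so some $t\in[1/4,3/4]$ is explosive.

For the final lower bound, apply (c) when $\kappa$ exceeds a large multiple of $m^2$, and use $N^*\ge m$ otherwise. □

**Relation to sketched regression.** Expanding the bias of a fit through rank-one updates follows Dereziński et al. (2021) and Garg et al. (2024). Niu et al. (2026) characterize the bias of subsampled oblique projections, and Dobriban & Liu (2019) give the limiting error of a single iid sketch. Replacing one example at a time is Lindeberg's method (Chatterjee, 2006). Lemma 3 extends the covering-sweep argument of Anonymous (2027) to biased fits. Lemma 4 resembles the characterization of spherical laws by linear conditional means (Eaton, 1986), but it assumes only that the experts' biases agree. The new steps are this incompatibility and its conversion into sharp instability thresholds.

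## 6 Conclusion

Among regular sources in three or more dimensions, a stability threshold independent of correlation characterizes elliptical symmetry up to sign. For every other regular source, the first direction-dependent even moment determines how the worst-case batch size grows with the condition number. For independent sources with non-Gaussian kurtosis, variance requires about $m$ examples per fit and bias requires order $\sqrt\kappa$.

The results concern zero-intercept linear experts and sweeps of bounded length, and the small-ball condition excludes discrete sources. Theorem 6 proves divergence in expectation only. For general sources, it leaves partitions into equal blocks open.

## A Inverse moments and removal of one example

The following is a standard net argument. Mourtada (2022) gives sharper bounds for identically distributed examples.

**Lemma 10 (Inverse moments).** *Let $z_1,\dots,z_N\in\mathbb R^d$ be independent and satisfy the small-ball bound in (2). Suppose $N\ge(1+\delta)d$ with $0<\delta\le1$, and $S/N=O_*(1)$. Then $(S/N)^{-1}=O_*(1)$, with constants depending only on $\delta$, $L$, and the moment bounds for $S/N$.*

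*Proof.* Let $x$ be a unit vector and $0<t<1$. Integrating the small-ball bound gives $\mathbb E\exp(-(x^\top z_i)^2/4t^2)\le2Lt$. By Markov's inequality,
$$\Pr(x^\top Sx\le4t^2N)\le(2eLt)^N.$$
Take a $t^{1+\delta/2}$-net of the sphere with at most $(3t^{-1-\delta/2})^d$ points. If $\|S/N\|\le t^{-\delta}$ and $\lambda_{\min}(S/N)\le t^2$, some net point satisfies $x^\top Sx\le4t^2N$. Hence, for each fixed $r$ and large $N$,
$$\Pr\big(\lambda_{\min}(S/N)\le t^2\big)\le(6eL\,t^{\delta/4})^N+C_rt^{r\delta}.$$
For $t\le(6eL)^{-8/\delta}$, the first term is at most $t^{N\delta/8}$. Choosing $r$ and $N$ large bounds any prescribed inverse moment. □

Remove an example $z$ from a batch, and let $S_0,H_0,\Xi_0$ be computed from the others. Put $\Pi_0=Q-\Xi_0$. The Sherman–Morrison formula gives $H=H_0-H_0zz^\top H_0/(1+z^\top H_0z)$. Multiplying by $(S_0+zz^\top)Q$ yields, for every $\lambda\ge0$,
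$$\Xi=\Xi_0+\frac{H_0zz^\top\Pi_0}{1+z^\top H_0z}. \tag{19}$$

## B The bias of a regular source

We prove Lemma 2. Let $Z^\circ=OZ$, where $O$ is an independent Haar orthogonal matrix. This source also satisfies (2). For $j<k$, the moments $\mathbb E(u^\top Z)^{2j}$ and $\mathbb E(u^\top Z^\circ)^{2j}$ agree for all $u$. By polarization, all homogeneous polynomials of degree $2j$ have equal means under the two laws.

Consider any batch whose independent examples each have one of these laws. The Marcinkiewicz–Zygmund inequality gives $S/N=I+O_*(\omega)$, and Lemma 10 gives $(S/N)^{-1}=O_*(1)$. The matrix $(U^\top SU+\lambda I)/\nu$ is a convex combination of $U^\top SU/N$ and $I$, so it obeys the same two bounds. Thus $\nu H=P+O_*(\omega)$. Since $HQ=0$,
$$\Xi=\frac N\nu(\nu H)(S/N-I)Q=O_*(\omega).$$
This proves (6) uniformly over the mixed batches. The same estimates hold with one example removed.

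If every example has law $Z^\circ$, the reflection $P-Q$ preserves the law of the batch and changes the sign of $\Xi$. Hence $\mathbb E\Xi=0$. When $k=\infty$, the matrices $ZZ^\top$ and $Z^\circ Z^{\circ\top}$ have the same law, which settles that case.

For $k<\infty$, change the examples from $Z^\circ$ to $Z$ one at a time. Because $z^\top H_0z\ge0$, identity (19) expands as
$$\Xi-\Xi_0=\sum_{j=0}^{k-1}(-z^\top H_0z)^jH_0zz^\top\Pi_0+O_*(\nu^{-k-1}).$$
Conditional on the other examples, term $j$ is homogeneous of degree $2j+2$ in $z$. The terms with $j\le k-2$ therefore have equal means under the two laws. By (6), the last term is
$$(-1)^{k-1}\nu^{-k}\big(|Pz|^{2k-2}Pzz^\top Q+O_*(\omega)\big).$$
The leading matrix has mean $B_V$ under $Z$ and mean zero under $Z^\circ$. Each replacement thus changes $\mathbb E\Xi$ by $(-1)^{k-1}\nu^{-k}(B_V+O(\omega))$. Summing the $N$ changes proves (7). □

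## C Dimension-free estimates for independent sources

We prove Lemma 9 by comparison with standard Gaussian examples. Put $\omega=\sqrt{m/N}\le\sqrt n$. We use two standard bounds (Vershynin, 2018, Theorems 4.6.1 and 6.2.1):

- Independent centered isotropic sub-Gaussian examples satisfy $S/N=I+O_*(\omega+\omega^2)$.
- A vector $z$ with independent standardized sub-Gaussian coordinates satisfies $\|z^\top Mz-\operatorname{tr}M\|_{L^q}\le C_q\|M\|_F$.

Apply the first bound to the batch, and Lemma 10 to the vectors $U^\top z_i$. For every mixture of source and Gaussian examples, $S/N$, $NH$, and $\Xi$ are $O_*(1)$. When $N\ge2m$, they also satisfy (6), by the argument of Appendix B. These statements remain true with one example removed. For a wholly Gaussian batch, independence of $Pz$ and $Qz$ and the inverse-Wishart mean give
$$\mathbb E\Xi=0,\qquad \mathbb E|\Xi^\top y|^2=\frac{m-d}{N-d-1}\qquad(y\in V,\ |y|=1).$$

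**The mean.** Remove one example $z$, and write
$$a=H_0y,\qquad w=\Pi_0x,\qquad h=1+\operatorname{tr}H_0,\qquad \varrho=z^\top H_0z-\operatorname{tr}H_0.$$
Then $a=O_*(1/N)$, $w=O_*(1)$, and $\varrho=O_*(\sqrt d/N)$. Both $h$ and $h+\varrho$ are at least one. By (19),
$$y^\top(\Xi-\Xi_0)x=(a^\top z)(w^\top z)\Big(\frac1h-\frac{\varrho}{h^2}+\frac{\varrho^2}{h^2(h+\varrho)}\Big). \tag{20}$$
The first term has the same conditional mean under both laws, and the third is $O_*(d/N^3)$. By (4), changing $z$ from Gaussian to the source law changes the mean of (20) by
$$-\chi\,\mathbb E\big[h^{-2}a^\top\operatorname{diag}(H_0)w\big]+O(d/N^3). \tag{21}$$
This is $O(N^{-2})$, even if $x=O_*(1)$ depends on the other examples. Summing over replacements and taking the supremum over fixed unit $x,y$ gives $\|\mathbb E\Xi\|\le C/N$.

If $N\ge2m$, then $NH_0=P+O_*(\omega)$, $\Pi_0=Q+O_*(\omega)$, and $h=1+O_*(\omega^2)$. Expression (21) becomes
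$$-N^{-2}\big(\chi\,y^\top P\operatorname{diag}(P)Qx+O(\omega)\big),$$
and summation proves (7).

**The squared norm.** Identity (19) also gives
$$|\Xi^\top y|^2-|\Xi_0^\top y|^2=\frac{2(a^\top z)(z^\top\Pi_0\Xi_0^\top y)}{h+\varrho}+\frac{(a^\top z)^2|\Pi_0^\top z|^2}{(h+\varrho)^2}. \tag{22}$$
The first term is twice (20) with $x=\Xi_0^\top y$, so a replacement changes its mean by $O(N^{-2})$.

For the second term, $|\Pi_0^\top z|^2=\|\Pi_0\|_F^2+O_*(\sqrt N)$ and $\|\Pi_0\|_F^2=O_*(N)$. It therefore equals
$$(a^\top z)^2\|\Pi_0\|_F^2/h^2+O_*(N^{-3/2}).$$
The leading part has the same mean under both laws. After $N$ replacements, $\mathbb E|\Xi^\top y|^2$ is within $O(N^{-1/2})$ of its Gaussian value.

**Fluctuations.** The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on example $i$. The increments (20) and (22) are both $O_*(1/N)$. Hence $y^\top\Xi x$ and $|\Xi^\top y|^2$ have variance $O(1/N)$. Together with the estimates of their means, this proves (16). □
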